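# Multiple Threshold Gates with Product Terms Need Large Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A PTM gate, introduced by Bohossian and Bruck, applies a function with many transitions to a weighted sum of products of its 0/1 inputs. With exponential weights, one such gate computes any bit of the sum or the product of two integers. We show that polynomial weights do not suffice, whatever the degree of the products and the number of transitions.

There are three results. (i) A PTM gate that compares two $n$-bit integers has total weight at least $n^{(1-o(1))\log\log n}$, and at least $2^{n^{\Omega(1)}}$ if it has polynomially many terms. The same bounds hold for a bit of the sum and a bit of the product. (ii) We determine all inclusions between PTM, its small-weight version, and the five classes studied by Bohossian and Bruck, which answers a question of theirs. (iii) An explicit linear threshold function cannot be computed by a polynomial-size constant-depth AND/OR/NOT circuit with one symmetric gate at the output. In the usual notation, $\mathrm{THR}\not\subseteq \mathrm{SYM}\circ \mathrm{AC}^0$.

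**Category:** Theory, Circuit Complexity.

## 1 Introduction

A neuron built in hardware holds its weights with limited precision. It is therefore useful to know when large weights can be traded for other features of the neuron. A linear threshold (LT) gate needs exponential weights to compare two integers. Bohossian and Bruck [Bohossian 96] showed that this remains true for the LTM gate, in which the sign is replaced by a function with polynomially many transitions. They then allowed products of inputs inside the weighted sum, and called the result a PTM gate. They used it to multiply integers, again with exponential weights, and asked where PTM lies among the other classes.

In this paper we ask whether products and multiple transitions together make large weights unnecessary. They come close. Comparison has small constant-depth circuits of AND, OR and NOT gates (AON circuits), so by [Beigel 94b] it is a function of one integer polynomial of total weight $2^{(\log n)^{O(1)}}$. We prove that this weight cannot be made polynomial. Our contributions are the following.

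- A PTM gate for comparison has weight at least $n^{(1-o(1))\log\log n}$. If its degree is a fixed number $d$, the weight is $2^{\Omega(n^{1/(2^d-1)})}$. If it has polynomially many terms, of any degree, the weight is $2^{n^{\Omega(1)}}$.
- We place PTM and its small-weight version in the classification of [Bohossian 96].
- We apply the bound to addition and multiplication. For the comparison of two sums of integers, we show that large weights are needed even if the products are replaced by arbitrary AON circuits of polynomial size and constant depth.

To our knowledge, no superpolynomial lower bound on PTM weight was known for any LT function, or for any function in PTM. The closest earlier results are of three kinds.

First, weight lower bounds are known for the *sign* of a polynomial [Goldmann 92], [Beigel 94a]. They do not cover an arbitrary output function.

Second, for an arbitrary output function there are $n^{\Omega(\log n)}$ bounds for other Boolean functions [Razborov 93], [Beame 12], also with AON circuits in place of products [Viola 07], [Servedio 18]. These bounds are larger than ours. However, they use the reduction to multiparty communication of [Håstad 91] together with bounds on randomized protocols, so they apply to large and small weights alike [Nisan 93]. That reduction is also of no use for comparison once there are three players. Under any partition of the inputs, each pair of corresponding bits is seen by one of three fixed players, and each of them can announce the highest disagreement that he sees.

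Third, the deterministic three-player bound for Exactly-N in [Jaber 25] implies a weight bound $2^{n^{\Omega(1)}}$ at degree two, for a threshold of the sum of three integers. The four-player bound proved there is $\Omega(\log\log\log n)$ for $n$-bit inputs, which is too weak to give anything at degree three.

Our proof combines two old ideas. One is the embedding of an instance into a random block, as in round elimination for comparison [Miltersen 98], [Sen 08]. The other is that taking differences lowers the degree of a polynomial. The random restrictions that we use afterwards follow [Razborov 93] and [Viola 07].

### 1.1 Definitions and Examples

Inputs take values in $\{0,1\}$ and logarithms are to base 2.

**Definition 1** *(PTM gate)*
A *term* is a product of literals $x_i$ and $1-x_i$. A PTM gate computes
$$f(X)=h\Big(\sum_{k=1}^{S}w_kT_k(X)\Big),$$
where the $T_k$ are terms, the $w_k$ are nonzero integers, and $h:\mathbb Z\to\{0,1\}$. Its *degree* is the largest number of literals in a term. Its *weight* is $W=\sum_k|w_k|$, and its *precision* is $L=\lceil\log(W+1)\rceil$.

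The weighted sum takes its values in an interval of $W+1\le 2^L$ consecutive integers. We also have $S\le W$ and $W\ge 2^{L-1}$.

**Definition 2** *(Classes)*
$PTM$ consists of the functions computed by gates with polynomially many terms and polynomially many transitions of $h$. Requiring degree one gives $LTM$, and requiring in addition at most one transition gives $LT$. A hat, as in $\widehat{PTM}$, means that the weight is polynomial. The class $\widehat{LT}_D$ consists of the functions with polynomial-size depth-$D$ circuits of $\widehat{LT}$ gates.

The class $\widehat{PTM}$ is also known as polynomial-size $\mathrm{SYM}\circ\mathrm{AND}$. Terms in [Bohossian 96] have no negated literals. Allowing them makes our lower bounds stronger, and the classification below holds under either convention.

We write $COMP_n(X,Y)=1$ if $X\ge Y$, and $0$ otherwise, where $X=\sum_{i<n}2^ix_i$ and $Y=\sum_{i<n}2^iy_i$. This function is in $LT$. The proof in [Bohossian 96] that it is not in $\widehat{LTM}$ counts subfunctions. The first example shows that such a count says nothing about degree two.

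**Example 1** ($EQ\in\widehat{PTM}$)
We have $X=Y$ exactly when $\sum_i(x_i+y_i-2x_iy_i)=0$. The weight is $4n$, although fixing $Y$ produces $2^n$ different subfunctions.

**Example 2** ($PRODUCT\in PTM$, [Bohossian 96])
Number the bits from zero. Bit $l$ of $XY$ equals bit $l$ of $\sum_{i+j\le l}2^{i+j}x_iy_j$. This sum is less than $(l+1)2^{l+1}$, so $2(l+1)$ transitions suffice.

Figure 1 gives the relations with the five classes of [Bohossian 96]. The function $F$ is defined in Section 2.2.

| Class | Contained in $\widehat{PTM}$? | Contained in $PTM$? |
|---|---|---|
| $\widehat{LT}$, $\widehat{LTM}$ | yes | yes |
| $LT$, $LTM$ | no ($COMP$) | yes |
| $\widehat{LT}_2$ | no ($COMP$) | no ($F$) |

*Figure 1: The position of PTM. None of the five classes contains $\widehat{PTM}$ or $PTM$.*

### 1.2 Organization

Section 2 proves the lower bounds for comparison and the other entries of Figure 1. Section 3 treats addition, multiplication and gates fed by AON circuits. Section 4 lists what remains open.

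## 2 Classification of PTM

### 2.1 Inclusions

The definitions give $\widehat{LT}\subseteq\widehat{LTM}\subseteq\widehat{PTM}\subseteq PTM$ and $LT\subseteq LTM\subseteq PTM$. By [Bohossian 96], $LTM\subseteq\widehat{LT}_2$. A PTM gate is an LTM gate fed by terms, and each term is an $\widehat{LT}$ gate. Hence $PTM\subseteq\widehat{LT}_3$.

### 2.2 Separation

The outcome of a comparison is decided by the first nonzero entry among the differences $x_i-y_i$, read from the most significant end. We measure how much a polynomial of small range can reveal about that entry. Below, $H$ denotes Shannon entropy and $I$ denotes mutual information.

A *word* is a vector $z\in\{-1,0,1\}^N$. If $z\neq0$, then $\mathrm{lead}(z)$ is its first nonzero letter. A map from words to a finite abelian group has *degree at most $d$* if it is a sum of maps that each read at most $d$ letters. A distribution on nonzero words of a fixed length is *balanced* if the lead is uniform on $\{-1,1\}$.

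**Definition 3** *(Leakage)*
For a balanced distribution $\mu$ and $Z\sim\mu$, let
$$\Lambda_d(\mu,L)=\sup I\big(\mathrm{lead}(Z);P(Z)\big).$$
The supremum is over all abelian groups $G$ with $|G|\le2^L$ and all maps $P$ into $G$ of degree at most $d$.

Maps of degree zero are constant, so $\Lambda_0=0$.

Given $\mu$ and an integer $r\ge1$, we define a distribution $\mu^{[r]}$ on words that are $r$ times as long. Draw $Z_1,\dots,Z_r$ from $\mu$ and draw $\tau$ uniformly from $\{1,\dots,r\}$, all independently. Replace the first $\tau-1$ blocks by zeros, and output
$$(0,\dots,0,Z_\tau,\dots,Z_r).$$
The lead of this word is $\mathrm{lead}(Z_\tau)$. It is uniform and independent of $\tau$. In particular $\mu^{[r]}$ is balanced.

**Lemma 4** *(Trading Degree for Precision)*
For every balanced $\mu$ and all integers $d,r,L\ge1$,
$$\Lambda_d(\mu^{[r]},L)\le \frac Lr+\Lambda_{d-1}(\mu,rL).$$

**Proof:** Let $P$ have degree at most $d$ and take values in $G$, where $|G|\le 2^L$. For $1\le t\le r$ put
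$$b_t=\mathrm{lead}(Z_t),\qquad P_t=P(0,\dots,0,Z_t,\dots,Z_r),\qquad \Delta_t=P_t-P_1,$$
$$V_t=(b_1,\dots,b_{t-1},\Delta_1,\dots,\Delta_t).$$
Let $Z$ be the output word. Its lead is independent of $\tau$, so
$$I(\mathrm{lead}(Z);P(Z))\le I(\mathrm{lead}(Z);P(Z)\mid\tau)=\frac1r\sum_{t=1}^r I(b_t;P_t).\tag{1}$$
Since $P_t=P_1+\Delta_t$ is a function of $(P_1,V_t)$, the chain rule gives
$$I(b_t;P_t)\le I(b_t;V_t)+I(b_t;P_1\mid V_t).\tag{2}$$

We bound the first summand for each $t$. Fix all blocks other than $Z_t$, and let $s\le t$. Write $P$ as a sum of maps that each read at most $d$ letters. A map that reads no letter of blocks $1,\dots,s-1$ contributes equally to $P_s$ and $P_1$, so it cancels in $\Delta_s$. Any other map reads a letter outside block $t$, and so reads at most $d-1$ letters of block $t$.

Thus $(\Delta_1,\dots,\Delta_t)$, as a function of $Z_t$, has degree at most $d-1$. Its values lie in $G^t$, a group of order at most $2^{rL}$. The other blocks are independent of $Z_t$ and determine $b_1,\dots,b_{t-1}$. Therefore
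$$I(b_t;V_t)\le I\big(b_t;\Delta_1,\dots,\Delta_t\mid (Z_u)_{u\ne t}\big)\le\Lambda_{d-1}(\mu,rL).\tag{3}$$

We bound the second summand on average over $t$. Set $V_{r+1}=(V_r,b_r)$. For every $t$, the variable $V_{t+1}$ determines $(V_t,b_t)$. Hence
$$\sum_{t=1}^r I(b_t;P_1\mid V_t)\le\sum_{t=1}^r\big(H(P_1\mid V_t)-H(P_1\mid V_{t+1})\big)\le H(P_1)\le L.\tag{4}$$
Substituting (2), (3) and (4) into (1) proves the lemma. □

**Theorem 5** *(Low Degree Implies High Precision)*
Let $d,L\ge1$ be integers, and suppose that $COMP_n=h(P)$ for some function $h$. Suppose that $P$ is a sum of integer-valued functions, each depending on at most $d$ of the pairs $(x_i,y_i)$, and that the values of $P$ lie in an interval of $2^L$ consecutive integers. Then
$$n<(4L)^{2^d-1}.$$

**Proof:** Set $a_0=L$. For $1\le i\le d$ set
$$r_i=2^ia_{i-1},\qquad a_i=r_ia_{i-1}.$$
By induction, $a_i=(4L)^{2^i}/2^{i+2}$.

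Let $\mu_d$ be uniform on the two words $-1$ and $1$ of length one, and let $\mu_{i-1}=\mu_i^{[r_i]}$. Words drawn from $\mu_0$ have length
$$N=\prod_{i=1}^d r_i=\frac{a_d}{L}=2^{-d}(4L)^{2^d-1}.$$
Lemma 4 gives
$$\Lambda_{d-i+1}(\mu_{i-1},a_{i-1})\le2^{-i}+\Lambda_{d-i}(\mu_i,a_i)\qquad(1\le i\le d).$$
Adding these inequalities and using $\Lambda_0=0$, we get $\Lambda_d(\mu_0,L)\le1-2^{-d}<1$.

Suppose that $n\ge N$. Encode the letters $1,-1,0$ by the pairs $(1,0),(0,1),(0,0)$, starting at the most significant position. Set the unused pairs to $(0,0)$. On a nonzero word, $COMP_n$ equals $1$ exactly when the lead is $1$.

Now $P\bmod 2^L$ is a map of degree at most $d$ from words to $\mathbb Z/2^L\mathbb Z$. It determines $P$, and hence the lead. So its mutual information with the lead is $1$, a contradiction. Thus $n<N\le(4L)^{2^d-1}$. □

For fixed $d$, a gate of degree $d$ for $COMP_n$ therefore has weight $2^{\Omega(n^{1/(2^d-1)})}$. The case $d=1$ is the exponential bound of [Bohossian 96]. A gate of weight $2^{(\log n)^{O(1)}}$ has degree at least $(1-o(1))\log\log n$.

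We remove the limit on the degree by a standard random restriction.

**Lemma 6** *(Long Terms Vanish)*
Partition the variables into groups, and let $p\le1/2$. Independently for each group, leave it free with probability $p$, and otherwise give all its variables one common, uniformly random value. For any term and any $k\ge1$, the probability that no literal of the term is set to $0$ and the term involves at least $k$ free groups is at most $(4p)^k$.

**Proof:** Let the term involve $v\ge k$ groups. Each of them sets a literal to $0$ with probability at least $(1-p)/2\ge1/4$. A union bound over the choice of $k$ free groups gives
$$\binom vk p^k\Big(\frac34\Big)^{v-k}=(4p)^k\binom vk\Big(\frac14\Big)^k\Big(\frac34\Big)^{v-k}\le(4p)^k.\qquad\square$$

**Theorem 7** *(Terms against Precision)*
Suppose that a PTM gate with $S$ terms and precision $L$ computes $COMP_n$. Its degree and its number of transitions may be arbitrary. Then for every integer $d\ge1$,
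$$4S>\left(\frac{n}{(4L)^{2^d}}\right)^{d+1}.$$

**Proof:** Apply Lemma 6 to the groups $\{x_i,y_i\}$, with $k=d+1$ and $p=\frac14(4S)^{-1/(d+1)}$. With probability at least $3/4$, every term vanishes or involves at most $d$ free pairs.

The number $m$ of free pairs is binomial, and its median is at least $\lfloor pn\rfloor$. So $m\ge\lfloor pn\rfloor$ with probability at least $1/2$. Fix a restriction for which both events occur.

Every fixed pair has $x_i=y_i$, so the restricted gate computes $COMP_m$. Its sum stays within the same interval as before. By Theorem 5, $m<(4L)^{2^d-1}$, and this is also true if $m=0$. Both sides are integers, so
$$pn<m+1\le(4L)^{2^d-1}.$$
It follows that $n<4(4S)^{1/(d+1)}(4L)^{2^d-1}\le(4S)^{1/(d+1)}(4L)^{2^d}$. □

**Corollary 8** ($COMP\notin\widehat{PTM}$)
Let a PTM gate with $S$ terms and weight $W$ compute $COMP_n$.

(a) If $S\le n^c$ for an integer $c\ge1$, then $\log W>\frac14(n/4)^{1/((c+1)2^c)}-1$.

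(b) For all large $n$, with no assumption on $S$,
$$W\ge\tfrac14\,n^{\log\log n-2\log\log\log n-2}.$$

**Proof:** For (a), take $d=c$ in Theorem 7. This gives $(4L)^{2^c}>(n/4)^{1/(c+1)}$, and $\log W\ge L-1$.

For (b), we may assume that $W\le n^{\log\log n}$. Then $4L\le(\log n)^2$ for large $n$. Take
$$d=\lfloor\log\log n-2\log\log\log n\rfloor .$$
We have $2^d\le\log n/(\log\log n)^2$, and so
$$(4L)^{2^d}\le n^{2/\log\log n}.\tag{5}$$
Theorem 7 gives $4W\ge4S>n^{(1-2/\log\log n)(d+1)}$, which implies the claim. □

Since $COMP\in LT$, none of $LT$, $LTM$, $\widehat{LT}_2$ and $PTM$ is contained in $\widehat{PTM}$. The two remaining separations follow from known methods. We include them to complete Figure 1.

$\underline{IP2\in\widehat{PTM}\text{ but }IP2\notin\widehat{LT}_2}$

**Proof:** The function $IP2$ is the parity of $\sum_i x_iy_i$, a sum of weight $n$. It is not in $\widehat{LT}_2$ by [Hajnal 93]. All five classes of Figure 1 lie in $\widehat{LT}_2$, so none of them contains it. □

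$\underline{F\in\widehat{LT}_2\text{ but }F\notin PTM}$

**Proof:** We use a threshold version of the function of [Razborov 93]. Let $k=\lceil\log\log m\rceil$. The inputs are $u_1,\dots,u_m$ and $x_{ijl}$, for $1\le i,l\le m$ and $1\le j\le k$. Put $\pi_{ij}=\bigoplus_l x_{ijl}$, and let $F=1$ exactly when
$$\sum_{i=1}^m\prod_{j=1}^k\pi_{ij}\ \ge\ \sum_{i=1}^m u_i .$$

The product $2^k\prod_j\pi_{ij}=\prod_j(1-(-1)^{\pi_{ij}})$ expands into a signed sum of $2^k$ parities with values $\pm1$. The 0/1 parity of $v$ bits is the alternating sum of the $v$ gates that test whether at least $1,2,\dots,v$ of the bits are ones. Thus $F\in\widehat{LT}_2$.

For the lower bound, consider $k$ players and variables $z_{ij}$, where player $j$ sees everything except $z_{1j},\dots,z_{mj}$. We use two facts about randomized protocols (see also Theorems 7 and 8 of [Servedio 18]).

- For any polynomial $P$ of degree less than $k$ and any $\theta$, the players can decide whether $P\ge\theta$ with error $\gamma$ using $O(k^3\log(mk)\log(mk/\gamma))$ bits [Nisan 93].
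- Computing the parity of $\sum_i\prod_jz_{ij}$ with error $1/3$ takes $\Omega(m/4^k)$ bits [Babai 92].

Suppose that $F\in PTM$. Restrict the variables $x_{ijl}$ as in Lemma 6, with groups of size one and $p=m^{-1/2}$. The number of terms is polynomial and $k\to\infty$. So with probability $1-o(1)$, every term vanishes or has fewer than $k$ free $x$-variables. With probability at least $1-mk(1-p)^m=1-o(1)$, every $\pi_{ij}$ keeps a free variable. Choose such a restriction and fix further variables until each $\pi_{ij}$ is a single literal, which we call $z_{ij}$.

For any setting of the $u_i$, the sum in the gate is now a polynomial of degree less than $k$ in the $z_{ij}$. The players can evaluate the gate with $O(\log m)$ threshold tests, by binary search among its transitions. A second binary search, over $\sum_i u_i$, finds $\sum_i\prod_jz_{ij}$. With error $1/m$ per test, the total error is $o(1)$ and the cost is $(\log m)^{O(1)}$. This contradicts the lower bound $\Omega(m/4^k)=\Omega(m/\log^2m)$. □

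## 3 Applications

The adder and the multiplier of [Bohossian 96] use one gate per output bit. Corollary 8 limits how far their weights can be lowered.

**Example 3** ($ADD\notin\widehat{PTM}$)
Complementing the bits of $X$ gives the integer $2^n-1-X$. Bit $n$ of $(2^n-1-X)+Y$ equals $1-COMP_n(X,Y)$. Complementing inputs or the output changes neither the number of terms nor the weight. So Corollary 8 holds for the carry bit of the sum of two $n$-bit integers.

**Example 4** ($PRODUCT\notin\widehat{PTM}$)
Let $m=\lfloor n/2\rfloor$ and let $U,V$ be integers with $m-1$ bits. Then
$$(U+2^mV)(1+2^m)=U+2^m(U+V)+2^{2m}V.$$
Bit $2m-1$ of this product is the carry bit of $U+V$. Fixing inputs increases neither the number of terms nor the weight. So a gate for bit $2m-1$ of the product of two $n$-bit integers has weight at least $n^{(1-o(1))\log\log n}$. If it has polynomially many terms, as in Example 2, its weight is $2^{n^{\Omega(1)}}$.

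We next replace the terms by AON circuits. Such circuits can compute $COMP$ themselves, so we pass to sums of many integers. For $2m$ integers of $m$ bits each, let $MCOMP_m=1$ exactly when
$$X^{(1)}+\dots+X^{(m)}\ge Y^{(1)}+\dots+Y^{(m)}.$$
This is an LT function of $2m^2$ variables. In an AON circuit we allow unbounded fan-in, and NOT gates count toward neither size nor depth.

**Theorem 9** *(AON Circuits Do Not Replace Large Weights)*
The following holds for all $m$ larger than an absolute constant and all integers $d,D,S\ge1$. Suppose that
$$MCOMP_m=h\Big(\sum_kw_kg_k\Big),$$
where $h$ is arbitrary, the $w_k$ are integers, and the $g_k$ are inputs or gates of an AON circuit of depth at most $D$ and size at most $S$. Let $W=\sum_k|w_k|$ and $L=\lceil\log(W+1)\rceil$. If
$$4S\le\Big(\frac{m^{1/(4D)}}{5d}\Big)^{d},$$
then $m<(4L)^{2^d-1}$.

**Proof:** A $p$-restriction leaves each variable free with probability $p$, and otherwise gives it a uniform value, independently. We use the switching lemma [Håstad 86] in its decision tree form: after a $p$-restriction, a CNF or DNF of width $w$ fails to have a decision tree of depth $t$ with probability at most $(5pw)^t$.

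Apply $D$ successive $p$-restrictions with $p=m^{-1/(4D)}$. Suppose that after $j-1$ of them, all gates of depth less than $j$ have decision trees of depth at most $d$. Then a gate of depth $j$ is a CNF or DNF of width at most $d$. After the next restriction it has a tree of depth at most $d$, except with probability $(5pd)^d$. So in the end all the $g_k$ have such trees, except with probability at most $S(5pd)^d\le1/4$.

The composition is an $m^{-1/4}$-restriction. Consider bit position $i$, which holds $m$ variables on the $X$ side and $m$ on the $Y$ side. Let $B_i$ be the number fixed to $1$ on the $X$ side minus the number fixed to $1$ on the $Y$ side. It is a sum of $m$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality,
$$\Pr\big[|B_i|>m^{2/3}\big]\le2e^{-m^{1/3}/2}.$$
By Chernoff's inequality, a given side of position $i$ has fewer than $m^{3/4}/2$ free variables with probability at most $e^{-m^{3/4}/8}$.

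For large $m$ there is therefore a restriction under which all the $g_k$ have trees of depth at most $d$, and each side of each position $i$ has at least $|B_i|+1$ free variables. In each position, keep one free variable on each side. Set $|B_i|$ of the other free variables on the deficient side to $1$, and set the rest to $0$. The fixed bits now cancel in every position, and the function that remains is $COMP_m$.

A decision tree of depth at most $d$ is the sum of the indicators of its accepting paths, and each indicator reads at most $d$ variables. So the restricted sum $\sum_k w_kg_k$ has the form required by Theorem 5. Its values still lie in an interval of $2^L$ consecutive integers, and that theorem completes the proof. □

**Corollary 10** ($\mathrm{THR}\not\subseteq\mathrm{SYM}\circ\mathrm{AC}^0$)
Consider representations of $MCOMP_m$ as in Theorem 9, with $D$ fixed and $m\to\infty$.

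(a) If $S\le m^c$ for a fixed integer $c\ge 1$, then $\log W=\Omega(m^\delta)$, where $\delta=2^{-4D(c+1)}$.

(b) In all cases, $\max(S,W)\ge m^{(1-o(1))(\log\log m)/(4D)}$.

**Proof:** For (a), take $d=4D(c+1)$. The condition on $S$ in Theorem 9 holds for large $m$, so $4L>m^{\delta}$.

For (b), we may assume that $W\le m^{\log\log m}$. Take $d=\lfloor\log\log m-2\log\log\log m\rfloor$. By (5), with $m$ in place of $n$, the conclusion of Theorem 9 fails for large $m$. Hence $4S>(m^{1/(4D)}/(5d))^d$, which gives the claim. □

A symmetric gate with fan-in $W$ is a function of a sum of weight $W$, so (b) gives the separation in the title of the corollary.

**Example 5** *(Multiple addition)*
Let $l=m+\lceil\log m\rceil$. Add the $X^{(j)}$, the bitwise complements of the $Y^{(j)}$, and the constant $2^l-m(2^m-1)$. The result is $2^l+\sum_jX^{(j)}-\sum_jY^{(j)}$, and its bit $l$ is $MCOMP_m$. So the single-layer adder for many integers in [Bohossian 96] needs superpolynomial weights, even if a polynomial-size constant-depth AON circuit prepares its inputs.

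**Example 6** *(A layer of small-weight gates)*
Sums $P_1,\dots,P_s$ of weights $W_1,\dots,W_s$ can all be recovered from the one sum
$$P_1+(W_1+1)P_2+(W_1+1)(W_2+1)P_3+\cdots,$$
whose weight is less than $\prod_j(W_j+1)$. Suppose that $MCOMP_m$ is an arbitrary function of $s$ gates of type $\widehat{LTM}$, fed by an AON circuit of fixed depth $D$ and size $m^c$. Corollary 10(a) gives $s=\Omega(m^\delta/\log m)$. Thus the inclusion $LTM\subseteq\widehat{LT}_2$ needs $m^{\Omega(1)}$ hidden gates for this function, even with such a circuit below them and any gate above them.

## 4 Conclusions

Products of 0/1 inputs and multiple transitions do not make large weights unnecessary. The least weight of a PTM gate for $COMP_n$ lies between $n^{(1-o(1))\log\log n}$ and $2^{(\log n)^{O(1)}}$, and with polynomially many terms it is at least $2^{n^{\Omega(1)}}$. The class $\widehat{PTM}$ is a proper subclass of $PTM$ and is incomparable with $LT$, $LTM$ and $\widehat{LT}_2$.

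Three questions remain. (i) Is the least weight for comparison at least $n^{\Omega(\log n)}$? (ii) Does every fixed degree require weight $2^{\Omega(n)}$? (iii) Is there an LT function that needs large weights when the terms are products of $\pm1$ inputs, that is, parities? Theorem 5 covers parities of bounded size, but Theorem 7 does not extend to all parities, since comparison is the sign of a small-weight sum of them [Siu 91], [Alon 94].
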